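# Strong Convergence in Banach Spaces with the Fixed Point Property via Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We add to Krasnosel'skii's iteration a backtracking rule that uses only midpoints and distances. In every Banach space with the fixed point property, the resulting algorithm converges in norm to a fixed point of any nonexpansive self-map of a closed convex set, provided one exists. No smoothness or uniform convexity is required. According to a recent preprint, this class of spaces contains all reflexive ones. The exact condition on the space is Bruck's conditional fixed point property. It is also necessary for the weak convergence of any deterministic finite-precision method that stays in the domain without being told what the domain is. In $c_0$, $\ell^1$ and $L^1$ we construct bounded closed convex sets, weakly compact in the last case, on which such methods fail even if they know the domain. The backtracking rule also gives a weak-to-strong convergence principle, valid in every Banach space, for continuous methods that are stable at solutions.

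**Key words:** nonexpansive mappings · Banach spaces · fixed point property · strong convergence · weak-to-strong principle.

**2020 Mathematics Subject Classification:** 47H09 · 47H10 · 47J26 · 46B20.

## 1 Introduction

Many problems in optimization and in the theory of evolution equations amount to finding a fixed point of a nonexpansive map $T$. The basic method is Krasnosel'skii's iteration [1],

$$x^{k+1}=\tfrac12\,(x^k+Tx^k).\tag{1}$$

In a Hilbert space it converges weakly whenever a fixed point exists, but it need not converge in norm [2]. The proximal point method has the same defect [3], and passing to Cesàro means does not remove it [4].

In Hilbert spaces there are general remedies. Solodov and Svaiter [5] forced strong convergence of the proximal point method by projecting onto two half-spaces. Bauschke and Combettes [6], building on work of Haugazeau, obtained a weak-to-strong principle for Fejér-monotone methods. Marques Alves and Melo [7], whose paper is our starting point, explained and extended this principle through Svaiter's Γ-duality. In their account, each Fejér step supplies a dual feasible affine function, and asymptotic complementarity turns weak convergence into strong convergence. These arguments use the fact that the points closer to $Tx$ than to $x$ form a half-space. For a general norm this set is not convex, and the fixed point set need not be convex either.

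The strong convergence theorems known to us in Banach spaces therefore assume either compactness or special geometry. Halpern's iteration [8] converges in uniformly smooth spaces [9, 10], and its extensions retain a condition on the differentiability of the norm or on the duality mapping. The projection method of [11] requires uniform convexity and smoothness. The existence theory reaches much further. Nonexpansive self-maps of bounded closed convex sets have fixed points in reflexive spaces with normal structure [12], in uniformly nonsquare spaces [13], and in a renorming of $\ell^1$ [14]. A recent preprint [15] establishes this for all reflexive spaces. It is natural to ask whether fixed points can be approximated in norm wherever the existence theory applies.

In this paper we show that they can, by one algorithm that is the same for all spaces. Each of its iterations has one of the forms

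$$x^{k+1}=\tfrac12\,(x^i+Tx^j),\qquad x^{k+1}=\tfrac12\,(x^i+x^j),\qquad i,j\le k,$$

and the choice is governed by one distance test per iteration. The algorithm converges strongly for all nonexpansive self-maps of closed convex sets that have a fixed point if and only if the space has Bruck's conditional fixed point property [16]. This condition follows from the usual fixed point property. When it fails, no deterministic finite-precision method that stays in the domain, and is not told the domain, converges even weakly on all such problems. In $c_0$, $\ell^1$ and $L^1$ we show that knowing the domain does not help. We also determine the spaces in which the algorithm converges for all continuous quasi-nonexpansive maps.

This generality has a price. The algorithm stores past iterates, we give no general bound on the amount of backtracking, and we do not claim that the limit is the fixed point nearest to $x^0$. For nonexpansive maps satisfying a local error bound, however, the algorithm eventually coincides with (1) and converges linearly.

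The bookkeeping is that of a depth-first search for an infinite branch of a tree, and guesses that change finitely often are a familiar device in computability theory. Neumann [17] studied fixed point theorems from that viewpoint, under geometric assumptions on the space. Our example in $L^1$ is built from Alspach's map [18].

In Section 2 we collect definitions and known results. In Section 3 we introduce the backtracking scheme and derive a weak-to-strong principle. Section 4 contains the fixed point algorithm and the main theorems. Section 5 treats $c_0$, $\ell^1$ and $L^1$.

## 2 Preliminaries and Notations

Throughout, $X$ is a real Banach space, $K\subset X$ is nonempty, closed and convex, and $\mathbb N=\{1,2,\dots\}$. We write $B(z,r)$ for a closed ball and $\operatorname{Fix}(T)$ for the fixed point set of $T$. We use freely Mazur's theorem that closed convex sets are weakly closed.

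### 2.1 Basic Facts on the Fixed Point Property

A map $T:K\to K$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in K$. A sequence $\{T_m\}_{m\in\mathbb N}$ of self-maps of $K$ is a *Fejér family* if $C:=\bigcap_m\operatorname{Fix}(T_m)$ is nonempty and

$$\|T_mx-z\|\le\|x-z\|,\qquad \forall x\in K,\ z\in C,\ m\in\mathbb N.\tag{2}$$

We identify a single map with a constant family, and call it *quasi-nonexpansive* if that family is a Fejér family. Every nonexpansive map with a fixed point is quasi-nonexpansive.

A set $D\subset K$ is *invariant* if $T_m(D)\subset D$ for all $m$. By (2), the set $K\cap B(z,r)$ is invariant for every $z\in C$.

**Definition 2.1.**

a) $X$ has the *fixed point property* (FPP) if every nonexpansive self-map of a nonempty bounded closed convex subset of $X$ has a fixed point.

b) A Fejér family satisfies (CFP) if $C$ meets every nonempty closed convex invariant subset of $K$.

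c) $X$ has the *conditional fixed point property* (CFPP) if, for every $K\subset X$, every nonexpansive $T:K\to K$ with a fixed point satisfies (CFP).

The conditional notions go back to Bruck [16]. In b) it suffices to consider bounded invariant sets, since one may intersect with a large ball centered in $C$. In particular, FPP implies CFPP.

**Theorem 2.1.** *The following spaces have the FPP:*

a) *reflexive spaces with normal structure* [12];

b) *uniformly nonsquare spaces* [13];

c) *$\ell^1$ with a suitable equivalent norm* [14].

The next statement is the main result of the preprint [15]. Only Corollary 4.2 depends on it.

**Theorem 2.2.** *Every real reflexive Banach space has the FPP.*

Let $T$ be nonexpansive and $S=(I+T)/2$. Cominetti, Soto and Vaisman [19] proved that $\|S^nx-TS^nx\|\le 2\operatorname{diam}(D)/\sqrt{\pi n}$ whenever $x$ lies in a bounded convex invariant set $D$. If $\operatorname{Fix}(T)\neq\emptyset$, we may take $D=K\cap B(z,\|x-z\|)$ with $z\in\operatorname{Fix}(T)$. This gives

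$$\|S^nx-TS^nx\|\le\frac{4\operatorname{dist}(x,\operatorname{Fix}(T))}{\sqrt{\pi n}},\qquad\forall x\in K,\ n\in\mathbb N.\tag{3}$$

### 2.2 Black-Box Methods

A *problem* in $X$ is a triple $(K,T,x^0)$, where $T:K\to K$ is nonexpansive and $x^0\in K$. It is *solvable* if $\operatorname{Fix}(T)\ne\emptyset$.

**Definition 2.2.** A *method* produces, at each step $k\in\mathbb N$, a query $q^k\in X$, a tolerance $\delta_k>0$ and an output $w^k\in X$. These are arbitrary functions of $x^0$ and of the earlier answers $y^1,\dots,y^{k-1}$.

An answer $y^k$ is *valid* for $(K,T,x^0)$ if $y^k\in K$ and $\|y^k-Tq^k\|\le\delta_k$. The method *solves* the problem strongly (weakly) if

a) $q^k,w^k\in K$ whenever the earlier answers are valid;

b) for every infinite sequence of valid answers, $\{w^k\}$ converges strongly (weakly) to a fixed point of $T$.

Thus a method is deterministic and evaluates $T$ with any finite precision it chooses. Its memory and computing power are unlimited, and no continuity or measurability is imposed on it.

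## 3 A Weak-to-Strong Convergence Principle in Banach Spaces

Fix $\rho>0$ and define

$$r_0=\infty,\qquad r_l=\rho\,4^{-t}\quad\text{for }2^t\le l<2^{t+1},\ \ t=0,1,2,\dots$$

Then $\sum_{l\ge1}r_l=2\rho$. Fix also a sequence $\{\mu(l)\}_{l\ge0}$ in $\mathbb N$ that takes every value infinitely often.

Suppose that maps $E_{l,n}:K\to K$ are given for $l\ge0$ and $n\ge1$. The following algorithm keeps a list of *anchors* $a_0,\dots,a_l$, with counters $n_0,\dots,n_l$. We call $E_{l,n}(a)$ the $n$-th *trial* from an anchor $a$ of level $l$.

**Algorithm 1:**

0) Let $x^0\in K$. Set $a_0=x^0$, $n_0=0$, $l=0$ and $k=0$;

1) Set $n_l:=n_l+1$ and $x^{k+1}=E_{l,n_l}(a_l)$;

2) (Test)

   a) if $\|x^{k+1}-a_l\|\le r_l$, *accept* the trial: set $a_{l+1}:=x^{k+1}$, $n_{l+1}:=0$ and $l:=l+1$;

   b) otherwise *backtrack*: discard $a_l$ and set $l:=l-1$;

3) Set $k:=k+1$ and go to **1**.

An anchor is discarded only when one of its own trials fails the test. Since $r_0=\infty$, the anchor $a_0$ is never discarded, and the algorithm is well defined.

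**Theorem 3.1.** *Let $C\subset K$, and assume the following.*

(H1) *For every $z\in C$, $\ \sup_{l,n}\|E_{l,n}(a)-z\|\to0$ as $a\to z$.*

(H2) *For all $a\in K$ and $l\ge 0$, if the set $\{E_{l,n}(a):n\in\mathbb N\}$ is bounded, then its norm closure meets $C$.*

(H3) *If $b_l\to b$ in $K$ and $E_{l,1}(b_l)-b_l\to0$, then $b\in C$.*

*Let $\{x^k\}$ be generated by Algorithm 1. Then either $\{x^k\}$ converges strongly to a point of $C$, or $\{E_{0,n}(x^0)\}_n$ is an unbounded subsequence of $\{x^k\}$.*

*Proof.* For later use, we rely only on the following property of the test:

$$\|x^{k+1}-a_l\|\le r_l\ \Longrightarrow\ x^{k+1}\text{ is accepted}\ \Longrightarrow\ \|x^{k+1}-a_l\|\le 2r_l.\tag{4}$$

Assume that the second alternative fails. Call an anchor *permanent* if it is never discarded. We claim that there is a permanent anchor at every level.

This is true at level $0$. Let $a$ be a permanent anchor of level $l$, and suppose that there is none of level $l+1$. Then the algorithm returns to $a$ infinitely often. Hence it generates all the trials $E_{l,n}(a)$, and all of them are accepted. They form a bounded set: by (4) if $l\ge1$, and by our assumption if $l=0$. By (H2), their closure contains a point $z\in C$.

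By (H1), one of these trials, say $b$, is so close to $z$ that

$$\|b-z\|\le \frac{r_{l+1}}2,\qquad \sup_n\|E_{l+1,n}(b)-z\|\le\frac{r_{l+1}}2.$$

The point $b$ becomes an anchor of level $l+1$, and by (4) every trial made from it is accepted. So it is permanent. This contradiction proves the claim.

Let $b_l$ be the permanent anchor of level $l$, and put $s_l=2\sum_{j\ge l}r_j$ for $l\ge1$. Once $b_l$ has been created, the level never falls below $l$, and by (4) the current anchor stays in $B(b_l,s_l)$. Since $s_l\to0$, the anchor used at iteration $k$ converges, as $k\to\infty$, to some $\bar x\in K$. In particular, $b_l\to\bar x$.

The first trial from $b_l$ was accepted, so $\|E_{l,1}(b_l)-b_l\|\le2r_l\to0$. By (H3), $\bar x\in C$. Finally, $x^{k+1}$ is a trial from the anchor used at iteration $k$. Applying (H1) at $\bar x$, we conclude that $x^k\to\bar x$. □

Note that the whole sequence converges, including the rejected trials.

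Consider now any iterative procedure for finding a point of $C$, and let $M_m(a)$ be its $m$-th iterate when it is started at $a$.

**Theorem 3.2.** (Weak-to-strong convergence principle) *Let $X$ be any Banach space, let $C\subset K$, and let the maps $M_m:K\to K$, $m\in\mathbb N$, satisfy the following.*

a) *For every $z\in C$, $\ \sup_m\|M_m(a)-z\|\to0$ as $a\to z$.*

b) *For every $a\in K$, the sequence $\{M_m(a)\}$ is bounded and has a weak cluster point in $C$.*

c) *A point $b$ belongs to $C$ if, for every $m$, it is the strong limit of a sequence $\{c^n\}\subset K$ with $M_m(c^n)-c^n\to0$.*

*Let $E_{l,1}=M_{\mu(l)}$, and let $\{E_{l,n}\}_{n\ge2}$ enumerate the finite convex combinations of the maps $M_m$ with rational coefficients. Then Algorithm 1 converges strongly to a point of $C$, for every $x^0\in K$.*

*Moreover,* c) *follows from* b) *if every $M_m$ is continuous.*

*Proof.* Since balls are convex, a) gives (H1). The closure of the set of trials from $a$ is the closed convex hull of $\{M_m(a)\}$. By b), this set is bounded and meets $C$. This gives (H2) and excludes the second alternative of Theorem 3.1. Condition (H3) follows from c), by considering for each $m$ the indices $l$ with $\mu(l)=m$.

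If the maps $M_m$ are continuous, a point $b$ as in c) satisfies $M_m(b)=b$ for all $m$. Then b) gives $b\in C$. □

**Remark 3.1.** Condition a) holds for every Fejér-monotone procedure, and more generally whenever $\|M_m(a)-z\|\le L\|a-z\|$ for all $m$, $a\in K$ and $z\in C$. The constant $L$ need not be known, and the procedure may use memory or inertia.

## 4 Krasnosel'skii's Iteration with Backtracking

Theorem 3.2 needs a weakly convergent procedure to start from. We now show that an existence theorem can take its place.

Let $\{T_m\}_{m\in\mathbb N}$ be continuous self-maps of $K$, and put $T_0=I$. Fix triples $(i_n,j_n,m_n)$, $n\ge2$, of nonnegative integers such that $i_n,j_n<n$ and every triple occurs. For instance, one may take the exponents of $2$, $3$ and $5$ in the prime factorization of $n$. Given $a\in K$ and $l\ge0$, define

$$u_0=a,\qquad u_1=\tfrac12\,(a+T_{\mu(l)}a),\qquad u_n=\tfrac12\,(u_{i_n}+T_{m_n}u_{j_n})\quad(n\ge2).\tag{5}$$

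**Algorithm 2:** Run Algorithm 1 with $E_{l,n}(a)=u_n$, as defined in (5).

**Remark 4.1.** When $u_n$ is needed, the points $u_0,\dots,u_{n-1}$ are already among the iterates. So every iteration has the form $x^{k+1}=\frac12(x^i+T_mx^j)$ with $i,j\le k$, and costs at most one evaluation of a map. For a single map $T$, the algorithm agrees with (1) until a test fails.

**Remark 4.2.** For a Fejér family in a Hilbert space, Algorithm 2 is an instance of the Γ-Algorithm of [7]. That is, $x^k=x^0-\nabla\xi^k$, where $\xi^k$ is a continuous affine function that is nonpositive on $C$. Indeed, the affine function $\gamma(x)=\frac12\|x-T_mx^j\|^2-\frac12\|x-x^j\|^2$ is nonpositive on $C$, and one may take $\xi^0=0$ and $\xi^{k+1}=\frac12(\xi^i+\xi^j+\gamma)$. The distance test replaces the asymptotic complementarity required in [7].

**Lemma 4.1.** *The closure $D$ of $U=\{u_n:n\ge1\}$ is convex and invariant.*

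*Proof.* Every triple occurs in (5). Hence $\frac12(u+T_mv)\in U$ for all $u,v\in U$ and $m\ge0$. Taking $m=0$, we see that $D$ is closed under midpoints, and so it is convex. Repeating the operation with $m$ and $v$ fixed, we get

$$2^{-N}u+(1-2^{-N})\,T_mv\in U,\qquad\forall N\in\mathbb N.$$

Thus $T_m(U)\subset D$, and continuity gives $T_m(D)\subset D$. □

We call $\{x^k\}$ a *Mann sequence* if each $x^{k+1}$ lies in the convex hull of $\{T_mx^i:i\le k,\ m\ge0\}$. The iterations of Krasnosel'skii and Halpern, the latter anchored at $x^0$, generate Mann sequences.

**Theorem 4.1.** *For a Fejér family of continuous self-maps of $K$, the following are equivalent.*

i) *The family satisfies* (CFP).

ii) *For every $x^0\in K$, Algorithm 2 converges strongly to a point of $C$.*

iii) *For every $x^0\in K$, some Mann sequence starting at $x^0$ has a weak cluster point in $C$.*

*Proof.* Assume i). By (2), (5) and induction on $n$,

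$$\|E_{l,n}(a)-z\|\le\|a-z\|,\qquad\forall z\in C.$$

This gives (H1) and excludes the second alternative of Theorem 3.1. Lemma 4.1 and (CFP) give (H2). Since $E_{l,1}(b)-b=\frac12(T_{\mu(l)}b-b)$, condition (H3) follows from the continuity of the maps and the choice of $\mu$. Hence ii) holds.

By Remark 4.1, ii) implies iii). Finally, a Mann sequence starting in a closed convex invariant set $D$ stays in $D$, and its weak cluster points lie in $D$. So iii) implies i). □

We can now prove the main result.

**Theorem 4.2.** *For a Banach space $X$, the following are equivalent.*

i) *$X$ has the CFPP.*

ii) *For every solvable problem $(K,T,x^0)$ in $X$, Algorithm 2 converges strongly to a fixed point of $T$.*

iii) *There is a method that solves strongly all solvable problems in $X$.*

iv) *There is a method that solves weakly all solvable problems in $X$.*

*Proof.* Theorem 4.1 shows that i) and ii) are equivalent, and clearly iii) implies iv).

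Assume i). We carry out Algorithm 2 with inexact evaluations. Each iterate is a finite expression built from $x^0$ by taking midpoints and applying $T$, and the method stores these expressions. Neither operation enlarges errors. Hence, if an expression containing $T$ at most $N$ times is evaluated with tolerance $\delta$, all queries lie in $K$, and the result is a point of $K$ within $N\delta$ of the true value.

At iteration $k$ and level $l$, the method evaluates $x^{k+1}$ and $a_l$ with errors at most $\min\{r_l/4,\,1/(k+1)\}$. It accepts the trial if and only if the computed distance is at most $3r_l/2$. This test satisfies (4), so the proofs of Theorems 3.1 and 4.1 show that the true values $x^k$ converge strongly to a fixed point. At each step the method outputs its approximation to the most recently completed iterate. This proves iii).

Assume iv), and suppose that i) fails. Then some nonexpansive $T:K\to K$ has a fixed point, and also has a nonempty bounded closed convex invariant set $D$ containing no fixed point. Take $x^0\in D$ and run the method on $(K,T,x^0)$ with the exact answers $y^k=Tq^k$. We show by induction that $q^k,w^k\in D$.

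Suppose that $q^1,\dots,q^{k-1}\in D$. For small $\varepsilon>0$, the answers $y^1,\dots,y^{k-1}$ are also valid for the problem $(D,T_\varepsilon,x^0)$, where

$$T_\varepsilon x=(1-\varepsilon)Tx+\varepsilon x^0.$$

Indeed, they lie in $D$, and $\|T_\varepsilon x-Tx\|\le\varepsilon\operatorname{diam}(D)$ on $D$. This problem is solvable by Banach's contraction principle. Definition 2.2 a) therefore gives $q^k,w^k\in D$.

Since $D$ is weakly closed, $\{w^k\}$ cannot converge weakly to a fixed point of $T$. This contradicts iv). □

The next corollary is a counterpart of the trichotomy of Bauschke and Combettes [6].

**Corollary 4.1.** (Dichotomy) *Let $X$ have the FPP, as do the spaces in Theorem 2.1. Let $T:K\to K$ be nonexpansive, and let $\{x^k\}$ be generated by Algorithm 2. Exactly one of the following holds:*

a) *$\operatorname{Fix}(T)\ne\emptyset$ and $\{x^k\}$ converges strongly to a fixed point;*

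b) *$\operatorname{Fix}(T)=\emptyset$ and $\{x^k\}$ is unbounded.*

*Proof.* If $\operatorname{Fix}(T)\neq\emptyset$, use Theorem 4.2. Otherwise, apply Theorem 3.1 with $C=\operatorname{Fix}(T)=\emptyset$. Here (H1) is vacuous, (H2) follows from Lemma 4.1 and the FPP, and (H3) follows from continuity. The first alternative of that theorem is impossible, so the second holds. □

**Corollary 4.2.** *By Theorem 2.2, the conclusion of Corollary 4.1 holds in every real reflexive Banach space.*

**Remark 4.3.** If $A$ is an $m$-accretive operator on $X$, its resolvent $T=(I+A)^{-1}$ is nonexpansive, and $\operatorname{Fix}(T)=A^{-1}(0)$. Algorithm 2 is then a proximal point method. In every space with the FPP, it converges strongly to a zero of $A$ whenever one exists.

The operators in the Hilbert space principles of [6, 7] are quasi-nonexpansive, but need not be nonexpansive. For continuous quasi-nonexpansive maps, the scope of Algorithm 2 has a geometric description. The nearest point argument in the proof is classical; compare [16].

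**Theorem 4.3.** *The following are equivalent.*

i) *$X$ is reflexive, and every closed convex subset of its unit sphere is compact.*

ii) *For every $K\subset X$, every continuous quasi-nonexpansive $T:K\to K$ and every $x^0\in K$, Algorithm 2 converges strongly to a fixed point of $T$.*

*If $X$ is reflexive and strictly convex, then Algorithm 2 converges strongly to a common fixed point for every Fejér family of continuous maps.*

*Proof.* Let $X$ be reflexive. Consider a Fejér family of continuous maps, a point $z\in C$, and a nonempty closed convex invariant set $D$ with $z\notin D$. The set

$$D_0=D\cap B(z,\operatorname{dist}(z,D))$$

is nonempty, closed, convex and invariant, and it lies in a sphere. If $X$ is strictly convex, $D_0$ is a single point, which is fixed by every $T_m$. Under i), $D_0$ is compact, and for a single map Schauder's theorem gives a fixed point in it. In both cases (CFP) holds and Theorem 4.1 applies.

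Suppose now that i) fails. We first find a functional $f\in X^*$ of norm one, a nonempty bounded closed convex set $D\subset\{f=1\}$, and a continuous map $G:D\to D$ such that

$$\operatorname{Fix}(G)=\emptyset,\qquad\|Gx\|\le\|x\|,\quad\forall x\in D.$$

If the unit sphere contains a noncompact closed convex set $D$, we obtain $f$ by separating $D$ from the open unit ball. By Klee's theorem [20], a noncompact closed convex subset of a Banach space admits a continuous self-map without fixed points. We take such a map as $G$.

If $X$ is not reflexive, James's theorem [21] gives a functional $f$ of norm one that does not attain its norm. Let $D=\{f=1\}\cap B(0,2)$. On $D$ the norm is greater than $1$ and has infimum $1$. Choose $v_n\in D$ with $\|v_n\|\le1+2^{-n-2}$, $n\ge0$. Let $\gamma:(0,1]\to D$ be the piecewise affine path with nodes $\gamma(2^{-n})=v_n$. Then $\|\gamma(t)\|<1+t$ for all $t$. Hence $Gx=\gamma(\|x\|-1)$ is continuous and satisfies $\|Gx\|<\|x\|$.

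In either case, define

$$K=\{tx:0\le t\le1,\ x\in D\},\qquad T(tx)=t\,Gx.$$

Since $t=f(tx)$ and $D$ is bounded, the convex set $K$ is closed, and $T$ is well defined and continuous. Moreover, $\operatorname{Fix}(T)=\{0\}$ and $\|Ty\|\le\|y\|$ on $K$, so $T$ is quasi-nonexpansive. The invariant set $D$ contains no fixed point. By Theorem 4.1, ii) fails. □

We finally show that backtracking stops on well conditioned problems.

**Proposition 4.1.** *Let $T:K\to K$ be nonexpansive, have a fixed point and satisfy* (CFP). *Let $z$ be the limit of Algorithm 2, and suppose that for some $\kappa,\delta>0$,*

$$\operatorname{dist}(x,\operatorname{Fix}(T))\le\kappa\|x-Tx\|,\qquad\forall x\in K\cap B(z,\delta).$$

*Then* (1) *holds for all large $k$, and $\|x^k-z\|=O(\theta^k)$ for some $\theta\in(0,1)$.*

*Proof.* Put $S=(I+T)/2$ and $s(x)=\|Sx-x\|$. The map $S$ is nonexpansive and leaves $K\cap B(z,\delta)$ invariant, and $s(Sx)\le s(x)$. On this set, (3) and the error bound give $s(S^nx)\le4\kappa\,s(x)/\sqrt{\pi n}$. Choosing $N$ with $4\kappa/\sqrt{\pi N}\le1/2$, we obtain

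$$s(S^nx)\le2^{-\lfloor n/N\rfloor}s(x),\qquad\forall x\in K\cap B(z,\delta),\ n\ge0.\tag{6}$$

Let $b_l$ be the permanent anchors from the proof of Theorem 3.1. Choose $l=2^t\ge2N$ with $b_l\in B(z,\delta)$. The first trial from $b_l$ is $Sb_l$. It was accepted, so $s(b_l)\le r_l$.

Given $n\ge0$, let $c\ge0$ be the integer with $2^{t+c}\le l+n<2^{t+c+1}$. Then $n\ge(2^c-1)l\ge2Nc$, and (6) gives

$$s(S^nb_l)\le4^{-c}r_l=r_{l+n}.$$

By induction, the iterates following $b_l$ are $Sb_l,S^2b_l,\dots$, and all of them are accepted. Summing (6) gives the linear rate. □

## 5 Nonexistence of Convergent Methods in $c_0$, $\ell^1$ and $L^1$

The necessity part of Theorem 4.2 uses that one method has to serve all domains. A method designed for a single set $K$ may query anywhere in $K$, so it can leave an invariant subset without fixed points. We now show that in three classical spaces this freedom is not enough.

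**Theorem 5.1.** *Each of the spaces $L^1[0,1]$, $c_0$ and $\ell^1$ contains a bounded closed convex set $K$ with the following property. For every $x^0\in K$, no method solves weakly all solvable problems $(K,T,x^0)$. In $L^1[0,1]$ the set $K$ can be taken weakly compact.*

### 5.1 A Weakly Compact Set in $L^1$

We write $|\cdot|$ for Lebesgue measure and ignore null sets. An *automorphism* is an invertible measure-preserving map. We use the following standard facts; see [22, 23].

- The automorphisms of $[0,1]$ form a complete metric space under $d(U,V)=|\{U\ne V\}|$.
- Every subset of $[0,1]$ of positive measure has an ergodic automorphism.
- The first-return map of an automorphism to a set of positive measure is an automorphism of that set. It is ergodic if the original map is.
- (Rokhlin's lemma) If $U$ is an ergodic automorphism of $Q\subset[0,1]$, $\theta<|Q|$ and $N\in\mathbb N$, there is $F\subset Q$ such that $F,UF,\dots,U^{N-1}F$ are disjoint and $N|F|>\theta$.

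We identify $L^1[0,1]$ isometrically with $L^1([0,1]^2)$, and set

$$K=\Big\{f\in L^1([0,1]^2):\ 0\le f\le1,\ \int f=\tfrac14\Big\}.$$

This set is closed, convex and uniformly integrable, hence weakly compact. For an automorphism $U$ of $[0,1]$, define

$$(T_Uf)(s,t)=\begin{cases}\min\{2f(Us,2t),\,1\},&0\le t<\frac12,\\[2pt] \max\{2f(Us,2t-1)-1,\,0\},&\frac12\le t\le1.\end{cases}$$

In the variable $t$, this is Alspach's map [18].

**Lemma 5.1.** *$T_U$ is an isometry of $K$ into itself, and $\|T_Uf-T_Vf\|\le d(U,V)$ for all $f\in K$. The fixed points of $T_U$ are the functions $\mathbf 1_{Q\times[0,1]}$, where $Q$ is $U$-invariant and $|Q|=1/4$.*

*Proof.* The functions $\min\{2\alpha,1\}$ and $\max\{2\alpha-1,0\}$ are nondecreasing in $\alpha\in[0,1]$, take values in $[0,1]$, and add up to $2\alpha$. Hence $T_U$ maps $K$ into $K$ and preserves distances. The functions $T_Uf$ and $T_Vf$ agree wherever $Us=Vs$, which gives the estimate.

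We also have $|\{0<T_Uf<1\}|\le\frac12|\{0<f<1\}|$. So a fixed point $f$ is an indicator function, and the fixed point equation becomes

$$f(s,t)=f(Us,\,2t\bmod1).$$

Let $f_m(s)$, $m\in\mathbb Z$, be the Fourier coefficients of $f(s,\cdot)$. The equation gives $f_m=0$ for odd $m$, and $f_{2m}=f_m\circ U$. Thus $f_m=0$ for all $m\ne0$, and $f$ has the stated form. The converse is immediate. □

We say that $U$ has *components* $Q_0,Q_1,Q_2$ if these sets have positive measure, partition $[0,1]$, are $U$-invariant, and $U$ is ergodic on each of them. The next lemma moves a prescribed amount of measure between components by an arbitrarily small change of $U$.

**Lemma 5.2.** *Let $U$ have components $Q_0,Q_1,Q_2$. Let $i\ne j$, $0<\theta<|Q_i|$ and $\varepsilon>0$. There are a set $P\subset Q_i$ with $|P|=\theta$ and an automorphism $V$ with $d(U,V)<\varepsilon$, whose components are $Q_i\setminus P$, $Q_j\cup P$ and the remaining component of $U$.*

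*Proof.* Fix $N>3/\varepsilon$. Apply Rokhlin's lemma in $Q_i$, and shrink $F$ so that $|F|=\theta/N$. Put $P=\bigcup_{n=0}^{N-1}U^nF$. Then $|P|=\theta$ and $|P\,\triangle\,U^{-1}P|\le2/N$.

Define $U'$ as the first-return map of $U$ on $P$, the first-return map of $U$ on $Q_i\setminus P$, and $U$ elsewhere. It is ergodic on $P$ and on $Q_i\setminus P$, and it differs from $U$ only on $P\,\triangle\,U^{-1}P$.

It remains to join $P$ and $Q_j$. Choose $G\subset P\cup Q_j$ with $|G|\le1/N$, meeting both sets in positive measure. Let $R$ be the first-return map of $U'$ to $G$, and let $\Phi$ be an ergodic automorphism of $G$. Define

$$V=U'R^{-1}\Phi\ \text{ on }G,\qquad V=U'\ \text{ elsewhere}.$$

Then $V$ is an automorphism that leaves $P\cup Q_j$ invariant, and its first-return map to $G$ is $\Phi$. Almost every point of $P\cup Q_j$ reaches $G$ under $U'$, and hence under $V$. So a $V$-invariant subset of $P\cup Q_j$ is determined by its intersection with $G$, which is $\Phi$-invariant. Therefore $V$ is ergodic on $P\cup Q_j$. Finally, $d(U,V)\le3/N$. □

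*Proof of Theorem 5.1 for $L^1$.* Suppose that a method solves weakly all solvable problems $(K,T_U,x^0)$. Let $\eta_n=2^{-n-5}$. Put $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$. We construct automorphisms $U_n$, $n\ge1$, with components $Q^n_0,Q^n_1,Q^n_2$ such that

$$|Q^n_{i(n)}|=\tfrac14,\qquad|Q^n_{i(n+1)}|=\tfrac14+\eta_n,\qquad|Q^n_0|=\tfrac12-\eta_n.\tag{7}$$

Start with any $U_1$ satisfying (7). To obtain $U_{n+1}$ from $U_n$, apply Lemma 5.2 twice. First move measure $\eta_n$ from component $i(n+1)$ to component $0$. Then move measure $\eta_{n+1}$ from component $0$ to component $i(n)$. The distance $d(U_n,U_{n+1})$ can be made as small as we wish, and it is specified below.

By Lemma 5.1 and (7), the only fixed point of $T_{U_n}$ is the indicator $g_n$ of $Q^n_{i(n)}\times[0,1]$. For $i=1,2$ we have $|Q_i^{n+1}\triangle\,Q_i^n|\le\eta_n$, and $\sum_n\eta_n=1/32$. Hence the continuous linear functional $\lambda(f)=\int_{Q^1_1\times[0,1]}f$ satisfies

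$$\lambda(g_n)\ge\tfrac7{32}\quad(n\text{ odd}),\qquad\lambda(g_n)\le\tfrac1{32}\quad(n\text{ even}).$$

We answer the queries in stages. During stage $n$ we give the exact values of $T_{U_n}$. The stage lasts at least one step. It ends at the first step whose output $w^k$ satisfies

$$\lambda(w^k)>\tfrac3{16}\quad(n\text{ odd}),\qquad\lambda(w^k)<\tfrac1{16}\quad(n\text{ even}).\tag{8}$$

We then choose $U_{n+1}$ so that

$$d(U_n,U_{n+1})\le2^{-n}\min\{1,\delta_1,\dots,\delta_k\}.\tag{9}$$

By (9) and Lemma 5.1, all answers given before stage $n$ are valid for $T_{U_n}$. If stage $n$ never ended, the outputs would therefore converge weakly to $g_n$, and (8) would eventually hold. So every stage ends.

By (9), $U_n$ converges to an automorphism $U$, and all the answers are valid for $T_U$. The sets $Q^n_1$ converge in measure to a set $Q$ with $|Q|=1/4$. Moreover,

$$|U^{-1}Q\,\triangle\,Q|\le2\,|Q\,\triangle\,Q_1^n|+d(U,U_n)\to0.$$

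Thus $Q$ is $U$-invariant, and $T_U$ has a fixed point. But by (8) the outputs do not converge weakly, a contradiction. □

### 5.2 The Spaces $c_0$ and $\ell^1$

Let $\Sigma$ be the set of nonempty finite words with letters in $\mathbb N$. For $\beta\in\mathbb N^{\mathbb N}$, let $\beta|l$ be its initial segment of length $l$. Let $\mathcal W$ be the set of all subsets of $\Sigma$, with the compact product topology. We say that a finite or infinite word *avoids* $W\in\mathcal W$ if none of its initial segments belongs to $W$, a finite word being an initial segment of itself. Put

$$\mathcal A=\{W\in\mathcal W:\ \text{some }\beta\in\mathbb N^{\mathbb N}\text{ avoids }W\}.$$

The set of trees on $\mathbb N$ with an infinite branch is not Borel [24, Theorem 27.1]. A tree has an infinite branch exactly when its complement in $\Sigma$ belongs to $\mathcal A$. Hence $\mathcal A$ is not Borel.

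**Lemma 5.3.** *In each of $c_0$ and $\ell^1$ there are a bounded closed convex set $K$ and nonexpansive maps $T_W:K\to K$, $W\in\mathcal W$, such that*

a) *$W\mapsto T_Wx$ is continuous for every $x\in K$;*

b) *$\operatorname{Fix}(T_W)\ne\emptyset$ if and only if $W\in\mathcal A$.*

*Proof.* Let $e_\sigma$, $\sigma\in\Sigma$, be the unit vectors, and put $e(\beta)=\sum_{l\ge1}2^{-l}e_{\beta|l}$.

*The space $c_0$.* The set $Z=\{e(\beta):\beta\in\mathbb N^{\mathbb N}\}$ is closed in $c_0(\Sigma)$, because it is isometric to $\mathbb N^{\mathbb N}$ with its usual complete metric. With the convention $\sup\emptyset=0$, define

$$p_W(x)=\min\Big\{1,\ \max\big\{\operatorname{dist}(x,Z),\ \sup_{\sigma\in W}|x_\sigma|\big\}\Big\}.$$

This function is $1$-Lipschitz in $x$, and it is continuous in $W$ because $x\in c_0(\Sigma)$. It vanishes exactly at the points $e(\beta)$ for which $\beta$ avoids $W$.

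Let $K$ be the unit ball of $c_0(\Sigma)\times c_0$ with the maximum norm, a space isometric to $c_0$. Define

$$T_W(x,y)=\big(x,\ (p_W(x),y_1,y_2,\dots)\big).$$

This map is nonexpansive and satisfies a). A point $(x,y)$ is fixed if and only if every coordinate of $y$ equals $p_W(x)$. Since $y\in c_0$, this means $y=0$ and $p_W(x)=0$. So b) holds.

*The space $\ell^1$.* Let $K$ consist of the nonnegative $x\in\ell^1(\Sigma)$ such that

$$\sum_{j\in\mathbb N}x_{(j)}=\tfrac12,\qquad\sum_{j\in\mathbb N}x_{\sigma j}=\tfrac12\,x_\sigma,\quad\forall\sigma\in\Sigma.\tag{10}$$

This is a closed convex subset of the unit sphere, and it contains every $e(\beta)$.

If $\sigma$ avoids $W$, put $\varphi_W(\sigma)=\sigma$. Otherwise, let $l$ be the length of the shortest initial segment of $\sigma$ in $W$, and obtain $\varphi_W(\sigma)$ by adding $1$ to the $l$-th letter of $\sigma$. Let $T_W$ be the linear operator of norm one with $T_We_\sigma=e_{\varphi_W(\sigma)}$.

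The map $\varphi_W$ preserves lengths and commutes with deleting the last letter. Hence $T_W$ preserves (10) and maps $K$ into $K$. Property a) holds because $\varphi_W(\sigma)$ depends on finitely many coordinates of $W$, and finitely supported vectors are dense.

If $\beta$ avoids $W$, then $e(\beta)$ is fixed. Conversely, let $x\in K$ be fixed. Suppose that some word in the support of $x$ does not avoid $W$, and choose such a word $\sigma$ with the least sum of letters. Any $\tau$ with $\varphi_W(\tau)=\sigma$ also fails to avoid $W$ and has a smaller sum of letters, so $x_\tau=0$. Thus $(T_Wx)_\sigma=0\ne x_\sigma$, a contradiction. So every word in the support of $x$ avoids $W$. By (10), the support contains all initial segments of some $\beta\in\mathbb N^{\mathbb N}$. Hence $W\in\mathcal A$. □

**Proposition 5.1.** *For the maps of Lemma 5.3, there is no Borel function $h:\mathcal W\to K$ such that $h(W)\in\operatorname{Fix}(T_W)$ for all $W\in\mathcal A$.*

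*Proof.* By Lemma 5.3 a) and nonexpansiveness, $(W,x)\mapsto T_Wx$ is continuous. If $h$ existed, then by Lemma 5.3 b) the set $\mathcal A=\{W:T_Wh(W)=h(W)\}$ would be Borel. □

*Proof of Theorem 5.1 for $c_0$ and $\ell^1$.* Suppose that a method solves weakly $(K,T_W,x^0)$ for every $W\in\mathcal A$. Let $q\in K$ and $\delta>0$. By uniform continuity, there is a locally constant function $W\mapsto y(W,q,\delta)\in K$ with $\|y(W,q,\delta)-T_Wq\|\le\delta$. Answer the queries by means of these functions, and answer $x^0$ to any query outside $K$. By induction, each output $w^k(W)$ is a locally constant function of $W$.

By the Lusin–Souslin theorem [24, Theorem 15.1], the coordinates identify $K$, with its norm Borel structure, with a Borel subset of $\mathbb R^{\mathbb N}$. Let $h(W)$ be the coordinatewise limit of $\{w^k(W)\}$ if this limit exists and lies in $K$, and let $h(W)=x^0$ otherwise. Then $h$ is Borel, and $h(W)\in\operatorname{Fix}(T_W)$ for all $W\in\mathcal A$. This contradicts Proposition 5.1. □

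**Remark 5.1.** Borel functions are closed under pointwise limits. So in $c_0$ and $\ell^1$ the same proof excludes procedures whose outputs carry several indices and which reach a fixed point through finitely many successive limits.

## 6 Concluding Remarks

For nonexpansive maps, the existence of fixed points in closed convex invariant sets already implies that they can be approximated in norm. One algorithm does this in every Banach space with the conditional fixed point property. Among the methods of Definition 2.2, none solves all solvable problems in any other space, even weakly. The example in $L^1$ shows that weak compactness of the domain cannot replace this property.

Two questions remain. We do not know whether every space without the CFPP contains a single set $K$ as in Theorem 5.1. It would also be useful to know which spaces with the FPP admit a strongly convergent algorithm that stores only a bounded number of iterates.
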